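# Classification of walks by proximity: rigidity and a sharp entropy threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the rule that classifies a walk on a finite graph by its closest explored walk. Distances are weighted sums of vertex distances, and exploration follows a Markov chain. We introduce an entropy constant $\kappa$ and prove that it vanishes exactly when the graph is complete, the chain is uniform and all vertices see the same distances. In every other case it is the location of a phase transition. For the weights $\exp(-\alpha i/\log(i+1))$ with $\alpha<\kappa$, there is a noise-free classification problem whose error tends to one. For $\alpha>\kappa$, the error of every such problem tends to zero in logarithmic average. Among regular weights, ordinary convergence to zero for all problems holds exactly when the decay is geometric.

## 1. Introduction

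Trajectories on networks are a common kind of data, and a simple way to classify a new one is to compare it with those already seen. Arnau, González Cortés, Sánchez Pérez and Sanjuan [1] built a metric framework for this purpose. They compare infinite walks through weighted sums of vertex distances, allowing any positive weights with sum one. In [1, Section 5], each walk is assigned to its closest explored walk, and it is suggested that more exploration gives a better classification. No convergence theorem is claimed there. We determine how far such a theorem can go when walks are explored at random.

In Euclidean spaces the nearest neighbour rule learns every noise-free problem [4, 14]. In other metric spaces, its behaviour is tied to the Lebesgue density theorem [3]. That theorem holds for Gaussian measures with very rapidly decaying covariance [15], but it fails for suitably constructed ones [11], even uniformly [12]. Pestov [10] recently completed the description of the complete separable spaces on which the rule works for *all* measures; see [6] for regression. These negative results choose the measure to make the rule fail. Here the measure is prescribed, and may be the simple random walk.

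Our main result, Theorem 5.1, covers every finite connected graph, every Markov chain using all its edges, and every metric on its vertices. Outside one explicit symmetric family, it gives the exact decay of the weights, including the constant, at which the rule can become wrong with probability tending to one. The symmetric family is identified by a rigidity theorem, Theorem 3.3.

The underlying observation is that the nearest neighbour of a typical point need not be typical. It goes back to Preiss [11], and appears as natural type selection in source coding [16] and as hubness in data analysis [13]. Estimating balls by exponential tilting is also standard [5].

Section 2 relates the error to the law of the nearest walk. Section 3 introduces the entropy constant and proves rigidity. Section 4 estimates the law of the nearest walk, and Section 5 proves the threshold. Section 6 contains examples and applications.

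We first fix the notation. As in [1], $G=(V,E)$ is non-directed and connected, with a loop at every vertex. We assume $2\le|V|<\infty$ and write $\Delta$ for the diameter. Let $W$ be the set of walks $x=(x_i)_{i\ge1}$ starting at a fixed vertex $v_0$. The *cylinder* $[x]_j$ consists of the walks agreeing with $x$ up to time $j$. For a metric $\rho$ on $V$ and positive weights with $\sum_i\tau_i=1$, put
$$P(x,y)=\sum_{i\ge1}\tau_i\,\rho(x_i,y_i).$$
The shortest path distance gives the metric $d_\tau$ of [1]. The choice $\rho(u,v)=|\varphi(u)-\varphi(v)|$, for an injective evaluation $\varphi$, gives a proximity of the canonical form used there. We rescale so that $\rho\le1$, and let $\rho_0$ be the least gap between distinct values of $\rho$, zero included.

The *horizon* at time $i$ is
$$h_i=1/\log(\tau_i/\tau_{i+1}).$$
The weights are *regular* if, for large $i$, the sequence $h_i$ is positive and nondecreasing, and $h_i/i$ is nonincreasing with limit $\lambda<1$. Geometric, stretched exponential and summable power weights are regular.

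Let $Q$ be a stochastic matrix that is positive exactly on $E$, and let $q$ be its least positive entry. All entries of $Q^j$ are at least $q^\Delta$ when $j\ge\Delta$. Let $\mu$ be the law of the chain on $W$, and put $I_j(x)=-\log\mu[x]_j$. Then
$$q\le I_{j+1}-I_j\le\log(1/q),\qquad |I_j(x)-I_j(y)|\le2\log(1/q)\,\#\{i\le j:x_i\ne y_i\}.\tag{1}$$

Draw a walk $X$ and $n$ reference walks independently from $\mu$. Let $Y_n$ be the reference walk closest to $X$. If the class to be learned is a Borel set $M\subset W$, the error of the rule is
$$R_n(M)=\Pr\big(1_M(Y_n)\ne1_M(X)\big).$$
The rule is *consistent* if $R_n(M)\to0$ for every $M$.

Constants may depend on $G,Q,\rho,\tau$ and on parameters already fixed. We write $\asymp$ for equality up to such constant factors.

## 2. The nearest explored walk

We begin with an anti-concentration estimate, which in particular excludes ties.

**Lemma 2.1.** *There is $\theta<1$ with the following property. Let $i_0<i_1<\dots<i_r$ have gaps at least $\Delta+2$, and suppose $\tau_{i_{l+1}}\le\rho_0\tau_{i_l}/4$ for $1\le l<r$. For every $x$, every cylinder $A$ of length $i_0$ and every interval $S$ of length $\rho_0\tau_{i_r}/2$,*
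$$\mu\big(P(x,\cdot)\in S\mid A\big)\le\theta^r.$$

*Proof.* Call $l\ge1$ pivotal for $y$ if $y_{i_l-1}=y_{i_l+1}=x_{i_l}$. Given $y$ up to time $i_{l-1}+1$, this has probability at least $q^{\Delta+2}$.

Condition on all coordinates except $i_1,\dots,i_r$. The variables $\rho(x_{i_l},y_{i_l})$ become independent. At a pivotal index, both zero and a nonzero value have probability at least $q^2$. Two different vectors of values give proximities differing by at least $2\rho_0\tau_{i_r}/3$, so at most one vector leads to $S$. Thus the conditional probability is at most $1-q^2$ raised to the number of pivotal indices. Averaging gives the result with $\theta=1-q^{\Delta+4}$. ∎

Consequently, $P(x,\cdot)$ has no atoms. The pair $(X,Y_n)$ has the following density with respect to $\mu\otimes\mu$:
$$n(1-\omega(x,y))^{n-1},\qquad\text{where }\ \omega(x,y)=\mu\{z:P(x,z)<P(x,y)\}.\tag{2}$$
Let $f_n\le n$ be the density of $Y_n$. Since $\mu$ has full support, $\Pr(Y_n\in[X]_j)\to1$ for each $j$. Hence, as in Stone's argument [14], every finite union of cylinders $M'$ satisfies
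$$R_n(M)\le\int_{M\triangle M'}(1+f_n)\,d\mu+o(1).\tag{3}$$
Here $\mu(M\triangle M')$ can be made arbitrarily small.

**Definition 2.2.** The triple $(G,Q,\rho)$ is *balanced* if $G$ is complete, all entries of $Q$ equal $1/|V|$, and the rows of the matrix $\rho$ are rearrangements of one another.

**Proposition 2.3.** *The rule is consistent if the triple is balanced, or if the weights are regular with bounded horizon.*

*Proof.* By (3), it suffices to bound $f_n$ uniformly. In the balanced case, the law of $P(x,\cdot)$ does not depend on $x$. Then (2) is symmetric, so $f_n=1$.

For bounded horizon, choose $\ell$ with $\sum_{i>j+\ell}\tau_i<\rho_0\tau_j$ for all $j$. If $x$ and $y$ first differ at time $j+1$, then $\omega(x,y)\ge\mu[x]_{j+1+\ell}\ge q^{\ell+1}\mu[y]_j$. Therefore
$$f_n(y)\le\sum_j n\mu[y]_j\exp\big(-(n-1)q^{\ell+1}\mu[y]_j\big).$$
This is uniformly bounded because $\mu[y]_{j+1}\le e^{-q}\mu[y]_j$. ∎

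In the opposite direction, small sets that attract the nearest walk produce the largest possible error.

**Lemma 2.4.** *Fix an infinite set of sample sizes. Suppose there are Borel sets $U$ of arbitrarily small measure such that $\Pr(Y_n\in U)\to1$ along these sizes. Then $R_n(M)\to1$ along the same sizes for some Borel set $M$.*

*Proof.* By outer regularity, we may take the sets $U$ open. Assign positive numbers $\delta_A$ to the cylinders, with $\sum_A\delta_A<\infty$. We have
$$\Pr(Y_n\in U\cap A,\ X\notin A)\le\min\{n\mu(U),\ \Pr(Y_n\in A,\ X\notin A)\},$$
and the last probability tends to zero. For each $A$, we can thus choose $U$ so small that $U_A=U\cap A$ satisfies
$$\mu(U_A)\le\mu(A)/2,\qquad \sup_n\Pr(Y_n\in U_A,\ X\notin A)\le\delta_A.$$

Write $U_A$ as a disjoint union of cylinders, called the children of $A$. Starting from $W$, we obtain a tree whose generation $j$ has measure at most $2^{-j}$. Almost every $x$ lies in $A\setminus U_A$ for a unique node $A=A(x)$. Let $M$ consist of the walks for which this node has even generation.

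For each node $A$, we have $\Pr(A(X)=A,\ Y_n\notin U_A)\to0$. So, with probability tending to one, $Y_n$ lies in a child $A'$ of $A(X)$, and $X\notin A'$. By dominated convergence,
$$\sum_{A'}\Pr(Y_n\in U_{A'},\ X\notin A')\to0.$$
Thus $A(Y_n)$ is a child of $A(X)$ with probability tending to one, and then the two labels differ. ∎

## 3. Entropy and rigidity in the space of walks

This section measures how far a walk drawn near a typical walk is from being typical. Let $\pi$ be the stationary distribution of $Q$, and let $m$ denote the stationary law on finite walks. For a finite interval $J$, numbers $t_i>0$, and walks $x,y$ indexed by $J$, define
$$\mathcal E_J(x,y)=\sum_{i\in J}t_i\rho(x_i,y_i),\qquad Z_J(x)=\sum_y m(y)e^{-\mathcal E_J(x,y)},$$
$$k_J(x,y)=\frac{e^{-\mathcal E_J(x,y)}}{Z_J(x)},\qquad g_J(y)=\sum_x m(x)k_J(x,y).$$
The probability $\Pi_J=k_J\,m\otimes m$ has marginals $m$ and $g_Jm$. We evaluate these functions on longer walks by restriction.

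**Lemma 3.1.** *Suppose $t_i\le T$ on $J$, and cut $J$ into $B$ consecutive intervals. Each of $m$, $k_J$ and $g_J$ is within a factor $C_T^B$ of the product of the corresponding quantities on the pieces.*

*Proof.* It suffices to treat two pieces. For $m$, the ratio has the form $Q(u,v)/\pi(v)$.

Let $F>0$ be a function on an interval that changes by a factor at most $e^{2\Delta T}$ when its first $\Delta$ arguments change. For any vertex $u$ preceding the interval,
$$\mathbb E[F\mid u]\asymp\mathbb E_mF.\tag{4}$$
Indeed, $F$ is comparable to a function of the remaining coordinates, if there are any. Under both laws, the first of these takes each value with probability at least $q^\Delta$.

Apply (4) on the second piece with $F=e^{-\mathcal E(x,\cdot)}$. This gives the assertion for $Z_J$, and hence for $k_J$. Applying it with $F=k(\cdot,y)$ then gives the assertion for $g_J$. ∎

When $|J|=\ell$ and all $t_i=t$, we use the subscript $t,\ell$. Let $s_\ell(t)$ and $\sigma_\ell(t)$ be the means of $\ell^{-1}\log g_{t,\ell}(y)$ and $\ell^{-1}\log k_{t,\ell}(x,y)$ under $\Pi_{t,\ell}$. They are continuous in $t$, and they are nonnegative because they are normalized relative entropies. Put
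$$\xi_{t,\ell}=\big|\ell^{-1}\log g_{t,\ell}-s_\ell(t)\big|+\big|\ell^{-1}\log k_{t,\ell}-\sigma_\ell(t)\big|.$$
Both normalized logarithms lie in $[-t,t]$, so $\xi_{t,\ell}\le4t$.

We use the following case of the existence theorem for almost additive Gibbs measures [2, 9]. *Let $p_\ell$ be positive probability distributions on the words of length $\ell$ of a topologically mixing subshift of finite type. If $p_{\ell+\ell'}(zz')\asymp p_\ell(z)p_{\ell'}(z')$ uniformly over words $zz'$, there is an ergodic invariant probability $p$ with $p[z]\asymp p_\ell(z)$.*

Pairs of walks form such a subshift. By Lemma 3.1, we obtain an ergodic invariant measure $\Pi^t$ with $\Pi^t[x,y]\asymp\Pi_{t,\ell}(x,y)$.

**Lemma 3.2.** *For each $t>0$, the limit $s(t)=\lim_\ell s_\ell(t)$ exists and $\mathbb E_{\Pi_{t,\ell}}\xi_{t,\ell}\to0$. Moreover, $0\le s(t)\le\min\{t,|V|e^{-\rho_0t}\}$.*

*Proof.* By Lemma 3.1 and Kingman's subadditive ergodic theorem, both normalized logarithms converge $\Pi^t$-almost surely to constants. They therefore converge in probability under $\Pi_{t,\ell}$, and they are bounded by $t$. Finally, $Z_{t,\ell}(x)\ge m(x)$ gives $g_{t,\ell}\le(1+|V|e^{-\rho_0t})^\ell$. ∎

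For $0\le\lambda<1$ we can now define the finite constants
$$\kappa_\lambda=\int_0^\infty s(t)\,\frac{dt}{t^{1+\lambda}},\qquad \kappa=\kappa_0.$$
The constant $\kappa$ depends only on $(G,Q,\rho)$, and does not change when $\rho$ is rescaled.

**Theorem 3.3.** *We have $\kappa_\lambda=0$ if and only if $(G,Q,\rho)$ is balanced.*

*Proof.* In the balanced case, $k_{t,\ell}$ is symmetric, so $g_{t,\ell}=1$. Conversely, if $\kappa_\lambda=0$, then $s(t)=0$ on an unbounded set. We only consider $t$ in that set.

*Step 1: symmetry.* The marginals of $\Pi^t$ are comparable on cylinders to $m$ and $g_{t,\ell}m$. Both therefore have relative entropy rate zero with respect to $m$. For a stationary measure, the successive increments of this relative entropy are nonnegative and nondecreasing. So they all vanish, and both marginals are the stationary chain.

The relative entropy of $\Pi^t$ with respect to its flip $(x,y)\mapsto(y,x)$, on cylinders of length $\ell$, is now
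$$\mathbb E_{\Pi^t}\big[\log Z_{t,\ell}(y)-\log Z_{t,\ell}(x)\big]+O(1)=O(1).$$
Thus $\Pi^t$ is absolutely continuous with respect to its flip. By ergodicity, they are equal. It follows that $Z_{t,\ell}(x)\asymp Z_{t,\ell}(y)$ for all $x,y,\ell$.

Let $D_u$ be the diagonal matrix with entries $e^{-t\rho(u,\cdot)}$. Then $Z_{t,\ell}(x)=\pi^{\mathsf T}QD_{x_1}\cdots QD_{x_\ell}\mathbf 1$. Suppose $(x_\ell,x_1)\in E$. Repeating this closed walk and comparing it with a constant one, we get
$$r(QD_{x_1}\cdots QD_{x_\ell})=r(QD_{v_0})^\ell,\tag{5}$$
where $r$ denotes the spectral radius.

*Step 2: the chain.* Let $t\to\infty$ in (5). The product of $Q$ along any closed walk of length $\ell$ equals $Q(v_0,v_0)^\ell$. Hence there is a positive function $\chi$ with
$$Q(u,v)=Q(v_0,v_0)\,\mathbf A(u,v)\,\chi(v)/\chi(u),\tag{6}$$
where $\mathbf A$ is the adjacency matrix, loops included. Diagonal matrices commute, so (5) also holds with $\mathbf A$ in place of $Q$.

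*Step 3: the graph.* Fix $t$ so large that the matrix $(e^{-t\rho(u,v)})$ is invertible. Put $\beta=r(\mathbf AD_{v_0})$ and $S_u=\mathbf AD_u/\beta$. Each $S_u$ is primitive with spectral radius one. Normalize its positive eigenvector by $\psi_u^{\mathsf T}D_u\psi_u=1$. Since $\mathbf A$ is symmetric, $S_u^j\to\psi_u\psi_u^{\mathsf T}D_u$.

For adjacent $u,v$, the matrices $S_u^jS_v$, $S_v^jS_u$ and $S_u^jS_v^j$ have spectral radius one. Letting $j\to\infty$ gives
$$\psi_u^{\mathsf T}D_v\psi_u=\psi_v^{\mathsf T}D_u\psi_v=1,\qquad(\psi_u^{\mathsf T}D_u\psi_v)(\psi_u^{\mathsf T}D_v\psi_v)=1.$$
So $\psi_u$ and $\psi_v$ are unit vectors for both inner products, and equality holds in the Cauchy–Schwarz inequality. Hence $\psi_u=\psi_v$. By connectedness there is a common eigenvector $\psi$:
$$\sum_{z\in V}\mathbf A(v,z)\frac{\psi(z)}{\psi(v)}\,e^{-t\rho(z,u)}=\beta\qquad(u,v\in V).$$
By invertibility, the row $\mathbf A(v,\cdot)\psi(\cdot)/\psi(v)$ does not depend on $v$. Its support contains $v$, so $G$ is complete.

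*Step 4: the metric.* Since $Q$ is stochastic, (6) now forces $\chi$ to be constant and $Q$ to be uniform. By (5) with $\ell=1$, the sum $\sum_ve^{-t\rho(u,v)}$ is independent of $u$ for arbitrarily large $t$. Comparing leading exponentials shows that the rows of $\rho$ are rearrangements of one another. ∎

## 4. The law of the nearest walk

Throughout this section the weights are regular and $h_i\to\infty$. For large $N$, write $h=h_N$ and $t_i=\tau_i/\tau_N$. Define $\mathcal E_N,Z_N,k_N,g_N,\Pi_N$ as in Section 3, using all indices $i\ge1$ and the measure $\mu$ in place of $m$. In particular, $\mathcal E_N=P/\tau_N$.

### 4.1. Concentration at a fixed scale

For $T>1$, consider the window $J_T=\{i:1/T\le t_i\le T\}$. For large $N$, it is an interval $(a_T,b_T]$ containing $N$. We write $e^{\pm u}$ for a factor between $e^{-u}$ and $e^u$.

**Lemma 4.1.** *There are numbers $\eta_T$, tending to zero as $T\to\infty$, such that the following holds for fixed $T$ and large $N$. Here $J=J_T$ and $a=a_T$.*

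*(i) We have $\sum_{i\ge N}t_i\le Ch$ and $|J|\le C_Th$. Also, $h_i/h-t_i^{-\lambda}\to0$ uniformly on $J$.*

*(ii) We have $g_N=e^{\pm\eta_Th}g_J$ and*
$$k_N(x,y)=e^{\pm\eta_Th}\,e^{I_a(x)-\mathcal E_{[1,a]}(x,y)}\,k_J(x,y).$$

*(iii) For every $\Phi\ge0$ depending only on the coordinates of $x,y$ in $J$,*
$$\mathbb E_{\Pi_N}\big[e^{\mathcal E_{[1,a]}/2}\,\Phi\mid[x]_a\big]\le e^{\eta_Th}\,\mathbb E_{\Pi_J}\Phi.$$

*Proof.* Choose $\beta>1$ with $N/h_N\ge\beta$ for large $N$. Regularity gives
$$t_{N+j}\le(1+j/N)^{-N/h}\le(1+j/(\beta h))^{-\beta}.$$
It also gives $t_{i-1}\ge e^{1/h}t_i$ for $i\le N$, apart from a fixed initial segment. The two bounds in (i) follow.

If $\lambda=0$, then $i/N\to1$ on $J$, and $h_i/h$ lies between $1$ and $i/N$. If $\lambda>0$, then $h_i\sim\lambda i$ and $\log t_i=-(\lambda^{-1}+o(1))\log(i/N)$ on $J$. This proves (i).

The same estimates give $t_{a-j}\ge T(1+j/h)$ outside the initial segment, and hence
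$$\sum_{i\le a}e^{-\rho_0t_i/2}+\sum_{i>b_T}t_i\le\eta'_Th,\qquad\text{with }\eta_T'\to0.$$
Thus the coordinates after $b_T$ change $\mathcal E_N$ by at most $\eta_T'h$. By (1), the two sums over prefixes
$$\sum_{y_1,\dots,y_a}\frac{\mu[y]_a}{\mu[x]_a}\,e^{-\mathcal E_{[1,a]}(x,y)/2},\qquad\sum_{x_1,\dots,x_a}e^{-\mathcal E_{[1,a]}(x,y)/2}$$
lie between $1$ and $\prod_{i\le a}(1+|V|q^{-2}e^{-\rho_0t_i/2})\le e^{C\eta_T'h}$. The same holds without the factor $1/2$ in the sums.

Conditioning on $[y]_a$ and using (4), we find that $Z_N(x)$ is within a factor $C_Te^{C\eta'_Th}$ of $\mu[x]_aZ_J(x)$. This gives the formula for $k_N$. Integrating it in $x$, with the second sum and (4), gives the formula for $g_N$.

For (iii), insert the formula for $k_N$ and use the first sum. Given any prefix, the law of the chain on $J$ is at most $m/\min\pi$. All constant factors are absorbed because $h\to\infty$. ∎

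**Proposition 4.2.** *For every $\varepsilon>0$ there are $c>0$, $\gamma\ge0$ and $T>T_0>1$ with the following property. Put $L_N(x)=I_{a_{T_0}}(x)+\gamma h$, and let $\mathcal B_N$ be the set of pairs for which*
$$|\log g_N(y)-\kappa_\lambda h|>\varepsilon h\quad\text{or}\quad|\log k_N(x,y)-L_N(x)|>\varepsilon h.$$
*Then $\Pi_N(\mathcal B_N\mid[x]_{a_T})\le e^{-ch}$ for all large $N$ and all $x$.*

*Proof.* Write $\langle F\rangle=\int_{1/T_0}^{T_0}F(t)t^{-1-\lambda}dt$. Choose $T_0$ with $\eta_{T_0}<\varepsilon/20$ and $\kappa_\lambda-\langle s\rangle<\varepsilon/20$. By Lemma 4.1(iii), the inequality
$$\mathcal E_{[1,a_{T_0}]}\le\varepsilon h/4\tag{7}$$
fails with probability at most $e^{-\varepsilon h/20}$, given $[x]_{a_{T_0}}$ or any shorter prefix.

Cut $J_{T_0}$ into blocks of a fixed length $\ell$ and a shorter remainder. On block $b$, replace the $t_i$ by their first value $t^{(b)}$. This changes the functions $k$ and $g$ of that block by factors $1+o(1)$. By Lemma 4.1(i), every continuous $F$ satisfies
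$$\frac\ell h\sum_bF(t^{(b)})\to\langle F\rangle.$$
Let $\Xi$ be the sum of the variables $\xi_{t^{(b)},\ell}$, each evaluated on its block. Lemma 3.1 gives
$$\big|\log g_{J_{T_0}}-h\langle s_\ell\rangle\big|+\big|\log k_{J_{T_0}}-h\langle\sigma_\ell\rangle\big|\le\ell\,\Xi+Kh/\ell+o(h),$$
where $K$ depends on $T_0$ but not on $\ell$. By bounded convergence, $\langle s_\ell\rangle\to\langle s\rangle$. Take $\gamma=\langle\sigma_\ell\rangle$. For large $\ell$, and then large $N$, Lemma 4.1(ii) shows that a pair satisfying (7) and $\ell\,\Xi\le\varepsilon h/4$ is outside $\mathcal B_N$.

It remains to estimate $\Xi$. For $T>T_0$, cut $J_T$ into the union of the blocks and two outer pieces, and then separate the blocks. By Lemma 3.1, after enlarging $K$ independently of $T$ and $\ell$, the joint law of the blocks under $\Pi_{J_T}$ is at most
$$C_T\,e^{Kh/\ell}\bigotimes_b\Pi_{t^{(b)},\ell}.$$

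Put $u=4(K+3)/\varepsilon$. By Lemma 3.2 and bounded convergence, we can fix $\ell$ so large that also $ue^{4T_0u}\langle\mathbb E\xi_{\cdot,\ell}\rangle<1$. Since $e^{u\xi}\le1+ue^{4T_0u}\xi$, the expectation of $e^{u\Xi}$ under the product law is at most $e^{h/\ell}$ for large $N$. Markov's inequality and Lemma 4.1(iii) now give
$$\Pi_N\big(\ell\,\Xi>\varepsilon h/4\mid[x]_{a_T}\big)\le C_T\exp(\eta_Th-2h/\ell).$$
Finally, choose $T$ with $\eta_T<1/\ell$. ∎

### 4.2. The scale selected by the sample

The relevant scale $N$ depends on the walk being classified. The next lemma allows us to sum over its possible values.

**Lemma 4.3.** *Fix $c,K>0$. Suppose that, for large $N$, we have $0\le N-a(N)\le Kh_N$ and functions $\phi_N\ge0$ with $\mathbb E_\mu[\phi_N\mid[x]_{a(N)}]\le e^{-ch_N}$. Then*
$$\sum_{N\ge N_0}\int_{\{|I_N-\log n|\le Kh_N\}}\phi_N\,d\mu\longrightarrow0$$
*as $N_0\to\infty$, uniformly in $n$.*

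*Proof.* By (1), the domain of integration is contained in a set $\{|I_{a(N)}-\log n|\le K'h_N\}$, which is in turn contained in $\{|I_N-\log n|\le K''h_N\}$. The middle set depends only on $[x]_{a(N)}$. Hence the sum is at most
$$e^{-ch_{N_0}/2}\int\sum_N\exp\Big(-\frac{c\,|I_N-\log n|}{2K''}\Big)\,d\mu.$$
The integrand is uniformly bounded, because $I_{N+1}-I_N\ge q$. ∎

**Proposition 4.4.** *For every $\varepsilon>0$ there is $K$ with the following property. Let $\mathcal N_n(y)$ be the set of integers $N\in[K^{-1}\log n,K\log n]$ satisfying*
$$|I_N(y)-\log n|\le Kh_N,\qquad|\log g_N(y)-\kappa_\lambda h_N|\le\varepsilon h_N.$$
*Then*
$$\int\Big(f_n(y)-\sum_{N\in\mathcal N_n(y)}e^{\varepsilon h_N}g_N(y)\Big)_+d\mu(y)\to0.$$

*Proof.* Apply Proposition 4.2 with $\varepsilon$, obtaining $c$ and $\mathcal B_N$. Apply it again with $\varepsilon'=\min\{\varepsilon,c\}/8$, obtaining $L'_N$ and $\mathcal B'_N$.

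For large $N$, the sequence $L'_N(x)+2\varepsilon'h_N$ is nondecreasing and comparable to $N$, uniformly in $x$. It has bounded increments, since regularity implies that $h_N$ and the left endpoint of a window each increase by at most one. Let $N=N(x)$ be the last index at which it is at most $\log n$. For large $n$,
$$L'_N(x)+2\varepsilon'h\le\log n\le L'_N(x)+3\varepsilon'h.$$
In particular, $N\asymp\log n$ and $|I_N(x)-\log n|\le Ch$.

Call $x$ good if $\Pi_N(\mathcal B'_N\mid x)\le1/2$ for $N=N(x)$. Lemma 4.3, applied to $\phi_N(x)=\Pi_N(\mathcal B_N'\mid x)$, shows that $X$ is good with probability tending to one. The set
$$B_x=\{y:\log k_N(x,y)\ge L'_N(x)-\varepsilon'h\}$$
is a $P$-ball centred at $x$. For good $x$, at least half the mass of $k_N(x,\cdot)\mu$ lies in the part of $B_x$ where $k_N\le ne^{-\varepsilon'h}$. Hence $n\mu(B_x)\ge e^{\varepsilon'h}/2$, and so $\Pr(Y_n\in B_X)\to1$.

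For $y\in B_x$, the density (2) is at most
$$n\le e^{4\varepsilon'h}k_N(x,y).\tag{8}$$
Apply Lemma 4.3 to $\phi_N(x)=e^{4\varepsilon'h_N}\Pi_N(\mathcal B_N\mid x)$, recalling that $4\varepsilon'\le c/2$. We conclude that $(X,Y_n)\notin\mathcal B_{N(X)}$ with probability tending to one.

Next, $Z_N(x)\ge e^{-I_N(x)-Ch}$ by Lemma 4.1(i). Thus $\mathcal E_N(x,y)\le C'h$ for $y\in B_x$. Since $t_i\ge1$ for $i\le N$, such a walk differs from $x$ at $O(h)$ times before $N$. By (1), $|I_N(y)-\log n|=O(h)$.

With probability tending to one, we therefore have $Y_n\in B_X$ and $N(X)\in\mathcal N_n(Y_n)$. On this event, (8) bounds the joint density by $\sum_{N\in\mathcal N_n(y)}e^{\varepsilon h_N}k_N(x,y)$. Integration in $x$ completes the proof. ∎

## 5. The threshold for classification by proximity

We can now state the main result.

**Theorem 5.1.** *If $(G,Q,\rho)$ is balanced, the rule is consistent for all weights. Otherwise $0<\kappa<\infty$, and the following holds for regular weights.*

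*(i) The rule is consistent if and only if $(h_i)$ is bounded. If $(h_i)$ is unbounded, some Borel set $M$ satisfies $\limsup_nR_n(M)=1$.*

*(ii) If $\liminf_i h_i/\log i>1/\kappa$, some Borel set $M$ satisfies*
$$\lim_nR_n(M)=1.$$

*(iii) If $\limsup_i h_i/\log i<1/\kappa$, every Borel set $M$ satisfies*
$$\lim_n\frac1{\log n}\sum_{j\le n}\frac{R_j(M)}j=0.$$

*Proof.* By Proposition 2.3 and Theorem 3.3, we may assume $h_i\to\infty$ and $\kappa_\lambda>0$. For $\varepsilon>0$, put
$$H_N=\{g_N\ge e^{(\kappa_\lambda-\varepsilon)h_N}\},\qquad F_n=\{y:\mathcal N_n(y)\ne\emptyset\}.$$
Proposition 4.4 gives $\Pr(Y_n\in F_n)\to1$.

(i) Take $\varepsilon=\kappa_\lambda/3$ and $T$ with $\eta_T<\varepsilon$. By Lemma 4.1(ii), $\mathbb E_\mu[g_N\mid[y]_{a_T}]\le e^{\varepsilon h_N}$ for large $N$. Thus $\mu(H_N\mid[y]_{a_T})\le e^{-\varepsilon h_N}$, and Lemma 4.3 gives $\mu(F_n)\to0$. Choose a subsequence along which these measures are summable. The tails of the corresponding union satisfy the hypothesis of Lemma 2.4 along that subsequence.

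(ii) By Markov's inequality, $\mu(H_N)\le e^{-(\kappa_\lambda-\varepsilon)h_N}$. These bounds are summable for small $\varepsilon$. If $\lambda=0$, this follows from the hypothesis, and if $\lambda>0$, it follows from $h_N\ge\lambda N$. The sets $\bigcup_{N\ge N_0}H_N$ have arbitrarily small measure, and each contains $F_n$ for large $n$. Lemma 2.4 applies along all sample sizes.

(iii) Here $\lambda=0$. By (1), the set $\mathcal N_n(y)$ has $O(\log\log n)$ elements. Each term of the sum in Proposition 4.4 is at most $e^{(\kappa+2\varepsilon)h_N}$. Taking $\varepsilon$ small, we find $\delta\in(0,1)$ such that
$$\|(f_n-\Lambda_n)_+\|_1\to0,\qquad\text{where }\Lambda_n=(\log n)^{1-\delta}.\tag{9}$$

For $u>0$, partition $W$ into the cylinders $[x]_j$, where $j$ is the first time with $I_j(x)\ge u$. These partitions generate an increasing family of $\sigma$-algebras $\mathcal G_u$. Their atoms have measure between $qe^{-u}$ and $e^{-u}$. Put
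$$w=(\log n)^{\delta/4},\qquad\mathcal G_n^-=\mathcal G_{\log n-2w},\qquad\mathcal G_n^+=\mathcal G_{\log n+w^2}.$$
We claim that
$$\big\|\mathbb E[f_n\mid\mathcal G_n^-]-1\big\|_1\to0,\qquad\big\|f_n-\mathbb E[f_n\mid\mathcal G_n^+]\big\|_1\to0.\tag{10}$$

Let $p=\lceil(\log\log n)^2\rceil$. At indices $j\asymp\log n$, the horizon is $O(\log\log n)$. So Lemma 4.1(i) gives, uniformly in such $j$,
$$\sum_{i\ge j+p}\tau_i=o(\tau_j).\tag{11}$$

Let $A=[X]_j$ be the atom of $\mathcal G_n^-$ containing $X$. With probability tending to one, some reference walk shares with $X$ its atom of $\mathcal G_{\log n-w}$. By (1), that walk agrees with $X$ up to time $j+p$. By (11), it is closer to $X$ than every walk outside $A$. Hence $\Pr(Y_n\in A)\to1$, which proves the first part of (10).

For the second part, resample each reference walk independently inside its atom of $\mathcal G_n^+$. The new sample has the same law as the old one, and the resampled copy of $Y_n$ has density $\mathbb E[f_n\mid\mathcal G_n^+]$. It suffices to show that the index of the nearest walk is unchanged with probability tending to one.

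We may assume that both nearest walks lie in $A$. Inside $A$, resampling only changes coordinates after $j+cw^2$, for a constant $c>0$. Put $r=\lfloor cw^2/p\rfloor-1$ and $i_l=j+lp$. By (11), the proximities to $X$ change by $o(\tau_{i_r})$. A change of index thus requires two reference walks in $A$ whose proximities to $X$ differ by at most $\rho_0\tau_{i_r}/4$. By Lemma 2.1, given $X$, this has probability at most
$$(n\mu(A))^2\theta^r\le e^{4w}\theta^r\to0.$$
This proves (10).

Now define
$$\phi_n=\mathbb E[\min(f_n,\Lambda_n)\mid\mathcal G_n^+]-\mathbb E[\min(f_n,\Lambda_n)\mid\mathcal G_n^-].$$
By (9) and (10), $\|f_n-1-\phi_n\|_1\to0$. Also, $\|\phi_n\|_2^2\le\Lambda_n$. For $L<l,l'\le2L$ with $|l-l'|\ge CL^{\delta/2}$, the functions $\phi_{2^l}$ and $\phi_{2^{l'}}$ are martingale differences over disjoint ranges, so they are orthogonal. Therefore
$$\Big\|\frac1L\sum_{L<l\le2L}\phi_{2^l}\Big\|_2^2\le C\,\frac{L^{\delta/2}L^{1-\delta}}{L}\to0.$$

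The corresponding averages of $f_{2^l}$ converge to $1$ in $L^1$. By (3), those of $R_{2^l}(M)$ converge to zero, and so do the Cesàro means of this sequence. Finally, (2) gives $R_n(M)\le2R_{2^l}(M)$ for $2^l\le n\le2^{l+1}$. This proves (iii). ∎

**Remark 5.2.** The theorem does not decide between (ii) and (iii) in the critical case $h_i\sim\kappa^{-1}\log i$. The classes in (i) and (ii) necessarily have boundaries of positive measure, since $Y_n\to X$ in probability. They can still be learned by other methods [7], so the obstruction belongs to the nearest-walk rule.

## 6. Applications: choice of weights and extension rules

For the metric $d_\tau$, the only balanced case is the uniform chain on a complete graph. For a canonical proximity with an injective evaluation and $|V|\ge3$, there is no balanced case, because a vertex with an intermediate value does not see the largest distance. The following table applies to every unbalanced triple, and in particular to the ten-vertex graph of [1, Section 5].

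| Weights, up to normalization | Error of the rule |
|---|---|
| $e^{-\alpha i}$, $\alpha>0$ | Tends to $0$ for every class |
| $e^{-\alpha i/\log(i+1)}$, $\alpha>\kappa$ | Logarithmic average $0$ for every class, but upper limit $1$ for some class |
| $e^{-\alpha i/\log(i+1)}$, $0<\alpha<\kappa$ | Tends to $1$ for some class |
| $e^{-i^\beta}$, $0<\beta<1$, or $i^{-\beta}$, $\beta>1$ | Tends to $1$ for some class |

The constant is explicit when the steps are independent. For example, take the uniform chain on the triangle and an evaluation with equally spaced values. Then $k_{t,\ell}$ is a product, and
$$\kappa=\int_0^\infty\Big(p_t\log(3p_t)+(1-p_t)\log\frac{3(1-p_t)}2\Big)\frac{dt}t,$$
where
$$p_t=\frac13\Big(\frac1{1+2e^{-t}}+\frac{2e^{-t}}{1+e^{-t}+e^{-2t}}\Big).$$

Neither voting nor the mean of the McShane and Whitney extensions removes the failure. The relation between that mean and the nearest neighbour rule is known from [8].

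**Proposition 6.1.** *Suppose $R_n(M)\to1$, and label the reference walks by $\pm1$ according to $M$. The error also tends to one for each of the following rules:*

*(i) the majority vote of the $k$ nearest walks, for any $k=o(n)$;*

*(ii) the sign of the mean of the McShane and Whitney extensions of the labels.*

*Proof.* (i) Choose one of the $k$ nearest walks uniformly. Its joint density with $X$ is $(n/k)\Pr(\mathrm{Bin}(n-1,\omega)<k)$. Form $2k$ disjoint groups of $n'-1=\lfloor(n-1)/(2k)\rfloor$ trials. If there are fewer than $k$ successes, at least half the groups have none. By Markov's inequality, the density is at most $4n'(1-\omega)^{n'-1}$. The expected proportion of correct votes is thus at most $4(1-R_{n'}(M))\to0$.

(ii) With probability tending to one, both labels occur. Let $K$ be their Lipschitz constant on the sample, and let $r_\pm$ be the distances from $X$ to the two labelled sets. If $r_+<r_-$, the two extensions take the values $1-Kr_+$ and $\min\{1+Kr_+,-1+Kr_-\}$. Their sum is $\min\{2,K(r_--r_+)\}>0$. The other case is symmetric, so the sign is the label of $Y_n$. ∎

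Finally, regularity cannot be replaced by monotonicity in Theorem 5.1(i). The example also shows that consistency on walks is not a reformulation of the density theorem. Pestov [10] showed that differentiation in measure does not imply consistency; here the reverse implication fails.

**Proposition 6.2.** *There are an unbalanced triple and nonincreasing weights, constant on arbitrarily long intervals, for which the rule is consistent but the density theorem fails even in measure.*

*Proof.* Take the complete graph on $\{0,1\}$, with both rows of $Q$ equal to $(2/3,1/3)$. Partition the indices into the blocks $J_j=(4^j,4^j+j]$, $j\ge1$, and singletons. Make $\tau$ constant on each block, with a value exceeding the total weight of all later blocks.

If $x,y$ first differ at a singleton $i+1$, then $\omega(x,y)\ge\mu[y]_i/3$. As in Proposition 2.3, these pairs contribute a bounded amount to $f_n$.

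For $X$ and $Y_n$ to differ first in $J_j$, the sample must meet $[X]_{4^j}$ and miss $[X]_{4^j+j}$. Given $X$, this has probability at most $\min\{nz,\exp(-3^{-j}nz)\}$, where $z=\mu[X]_{4^j}$. The values of $z$ form a geometric progression of ratio two, and each has binomial probability $O(2^{-j})$. The total probability is therefore $O(j2^{-j})$, uniformly in $n$, and it tends to zero for each fixed $j$. Hence $\|(f_n-C)_+\|_1\to0$ for some $C$, and (3) gives consistency.

Now consider the open ball about $x$ of radius $r_j=(\lfloor j/10\rfloor+1)\tau_{4^j+1}$. It consists of the walks in $[x]_{4^j}$ with at most $j/10$ changes on $J_j$. For almost every $x$, the frequency of ones on $J_j$ tends to $1/3$. By Stirling's formula, changing $uj$ zeros and $vj$ ones then has relative weight $e^{jF(u,v)+o(j)}$, where
$$F(u,v)=\tfrac23H(3u/2)+\tfrac13H(3v)+(v-u)\log2$$
and $H$ is the binary entropy with natural logarithms.

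On the triangle $u,v\ge0$, $u+v\le1/10$, this strictly concave function has a unique maximizer. There $u,v>0$ and $\partial_uF=\partial_vF$, that is,
$$\frac1{3u}-\frac12=\frac2{3v}-2.$$
This forces $v>u$. Let $U_j$ be the set of walks whose frequency of ones on $J_j$ is below $1/3-(v-u)/2$. Its relative measure in the ball tends to one, whereas $\mu(U_j)$ decays exponentially. For large $j_0$, the set $\bigcup_{j\ge j_0}U_j$ has measure less than one, yet its density tends to one almost everywhere along the radii $r_j$. ∎
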